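# Relative Q-learning with Exact Kriging Interpolation: Stability and Convergence at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kriging and spline interpolants are attractive approximators for continuous-state Markov decision processes, but they can magnify errors in their data by an unbounded factor. Yang, Hu, and Hu proposed an average-reward Q-learning algorithm built on such interpolants. They proved uniform convergence assuming that the interpolants stay uniformly Lipschitz during the run. We show that when rewards are noisy, this hypothesis and uniform convergence both fail with probability one, for every interpolation method. We then prove that the algorithm converges nevertheless. For bounded transition densities in any dimension $d\ge2$, and Matérn kriging of any smoothness, the approximators converge in $L^2$ to the optimal Q-function modulo a constant, and their greedy policies are asymptotically optimal. With suitable parameters the error after $t$ transitions is almost surely at most $t^{-1/(d+2)+o(1)}$, which matches the minimax exponent. The proof rests on a stability bound for interpolation that involves no mesh ratio. The same bound shows that kriging at random sites recovers rough functions at the optimal rate up to logarithms, and that for $d\ge3$ it amplifies independent noise by only a constant factor.**

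***Index Terms*— Markov processes; Reinforcement learning; Kriging; Scattered data interpolation**

## I. Introduction

Average-reward Markov decision processes (MDPs) model systems that operate indefinitely. When the model is unknown and the states are finitely many, relative value iteration Q-learning [2] solves them from observed transitions. With continuous states, the table of Q-values must be replaced by a fitted function. Each fit supplies the targets for the next, so a fitting method that magnifies errors can destabilize the whole iteration.

The usual remedy is an approximator that only averages its data and is therefore a sup-norm non-expansion [3]. Kernel smoothing [4], the interpolation-based method of [5], nearest neighbors [6], [7], quantization [8], and Q-measure learning [9] all work this way. For discounted problems, [7] obtains near-minimax rates. A second remedy is to restrict or regularize the fit, as in fitted value iteration [10] and in a recent analysis of Gaussian process Q-learning [11], which assumes Bellman completeness in the kernel's Hilbert space. Exact kriging and spline interpolation fall under neither remedy.

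Yang, Hu, and Hu [1], building on [12], designed an algorithm to accommodate these interpolants. It stores a value at every sampled state-action pair, denoises the values by shrinking-ball averaging [13], and periodically interpolates them. Their convergence theorem assumes that the interpolants have uniformly bounded Lipschitz constants (Assumption A3 there). They note that this is a condition on the trajectory, and they expect common interpolation methods to satisfy it. Stability is thus assumed, and the question remains whether the algorithm is in fact stable.

There is good reason for doubt. Among $t$ sampled states, the typical spacing is $t^{-1/d}$ and the smallest is about $t^{-2/d}$. A smooth function through two nearly coincident sites with different values must be very steep. The resulting spikes then enter the next round of targets.

In this paper we answer the question for $d\ge2$ and bounded transition densities.

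1. With Matérn kriging or polyharmonic splines of any order, the algorithm converges in $L^2$, and it attains the minimax exponent when suitably tuned (Theorem 1). It needs no regularization, clipping, or removal of close sites, and we assume nothing about its iterates.
2. With noisy rewards, Assumption A3 and uniform convergence fail almost surely, however the interpolation is done (Theorem 2).
3. Interpolation at random sites, including sites generated by an adaptively controlled trajectory, is stable in $L^2$ up to logarithms (Theorem 3).

The third result is, to our knowledge, new even for independent uniform sites. When a kernel of Sobolev order $\tau$ interpolates a function of lower smoothness $\alpha$, the known error bounds contain a power of the mesh ratio [14]–[16]. At random sites, the bound of [14] is roughly $t^{(\tau-2\alpha)/d}$ and requires $\alpha>d/2$, so it says nothing about Lipschitz Q-functions. We obtain $t^{-\alpha/d}$, up to logarithms, for all Hölder exponents $0<\alpha<\tau$. Random sites were known to allow optimal rates with other recovery methods [17].

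For noisy data, kernel interpolation is inconsistent [18]–[20]. Bounded, or "tempered," error was predicted heuristically in [21], while the upper bound of [22] grows as a power of $t$. We prove a constant bound for all Matérn kernels when $d\ge3$.

As in [18] and [19], we bound the norm of an interpolant by comparing it with a sum of bumps. A bump that must fit between a site and its nearest neighbor is too costly for smooth kernels. We let each bump cover a few neighbors and make it vanish there by multiplying by linear factors. Each close neighbor then costs only one inverse power of its distance, however smooth the kernel is.

Section II describes the model and the algorithm. Section III states and proves the results. Section IV gives two examples, and Section V concludes.

## II. Interpolation-Based Relative Q-learning

### A. Preliminaries

The state space is $S=[0,1]^d$ with $d\ge2$, and the action set $A$ is finite. Action $a_t$ in state $s_t$ yields a reward $r(s_t,a_t,\omega_t)$ with mean $R(s_t,a_t)$, and a next state with density $p(\cdot|s_t,a_t)$. Each $\omega_t$ has a fixed distribution and is independent of the past and of $s_{t+1}$. Let $J^\pi(s)$ be the lower limit of the expected average reward of policy $\pi$ from state $s$. Define

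$$(TQ)(s,a)=R(s,a)+\int_S\max_{a'}Q(y,a')\,p(y|s,a)\,dy .$$

Under H1 below, the optimal average reward $J^*$ is constant, and

$$J^*+Q^*=TQ^* \tag{1}$$

has a bounded solution $Q^*$ that is Lipschitz in $s$; see [23, Ch. 3] and [1, Lemma 1]. Put $V^*=\max_aQ^*(\cdot,a)$. We write $\mathrm{sp}(g)=\sup g-\inf g$, and $\|\cdot\|_2$ for the norm of $L^2(S)$.

Fix $\nu>0$ and let $\tau=\nu+d/2$, so that $\tau>1$. Let $W^\tau$ be the $L^2$ Sobolev space of order $\tau$ on $S$. Its squared norm $\|u\|_\tau^2$ is the sum of the squared $L^2$ norms of the derivatives of order at most $\lfloor\tau\rfloor$. For noninteger $\tau$ one adds

$$\int_S\int_S\frac{|\partial u(x)-\partial u(x')|^2}{|x-x'|^{d+2(\tau-\lfloor\tau\rfloor)}}\,dx\,dx'$$

for each derivative $\partial$ of order $\lfloor\tau\rfloor$. Let $|u|_\tau$ be the seminorm formed by the terms of order exactly $\tau$, and put $[u]=\inf_{c\in\mathbb R}\|u-c\|_\tau\ge|u|_\tau$.

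Given data $y_i$ at a finite set of sites $X=\{x_i\}$, we call an interpolant $u\in W^\tau$ **$\Lambda$-minimal** if

$$[u]\le\Lambda\inf\{[w]:\ w\in W^\tau,\ w(x_i)=y_i\text{ for all }i\}.$$

The *fill distance* of $X$ is $\sup_{x\in S}\min_i|x-x_i|$. We use the following sampling inequality [24, Theorem 4.1]. There are constants $h_0\in(0,1]$ and $C$, depending only on $d$ and $\tau$, such that if $X$ has fill distance at most $h\le h_0$ and $w\in W^\tau$ vanishes on $X$, then

$$\|w\|_{(h)}:=\|w\|_2+h^{d/2}\|w\|_\infty\le Ch^\tau|w|_\tau. \tag{2}$$

The standard interpolants are $\Lambda$-minimal with $\Lambda$ independent of the sites and data.

- Ordinary kriging returns the interpolant $c+v$ for which $v$ has least reproducing-kernel norm. For a Matérn kernel of smoothness $\nu$, this norm is equivalent to $\|\cdot\|_\tau$ [14], [25]. The equivalence is uniform over length scales in a compact subset of $(0,\infty)$, so they may be re-estimated within such a set at every fit.
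- A polyharmonic spline $u$ of integer order $\tau$ minimizes the order-$\tau$ seminorm on $\mathbb R^d$. Sobolev extension gives $|u|_\tau\le C[w]$ for every interpolant $w$. Applying (2) to $u-w$ gives $[u]\le C[w]$ once the fill distance is at most $h_0$.

### B. Algorithm Description

We restate the algorithm of [1]. Its inputs are interpolation times $t_1<t_2<\cdots$, radii $r_t$, a learning-rate function $f$, a reference state $s^\circ$, and a learning policy. Put $t_0=-1$. The times $t_{k-1}<t\le t_k$ form *epoch $k$*. The pair sampled at time $i$ carries a stored value $y_i$.

**Algorithm 1.** Set $Q_0=0$, and write $V_k=\max_aQ_k(\cdot,a)$. At each time $t$ of epoch $k$:

1. Draw $a_t$ from the learning policy, observe the reward and $s_{t+1}$, and form
$$Y_t=r(s_t,a_t,\omega_t)+V_{k-1}(s_{t+1})-V_{k-1}(s^\circ).$$
Store $y_t\leftarrow Y_t$.
2. Call $t$ a *visit* to $i<t$ if $a_t=a_i$ and $|s_t-s_i|<r_t$. If it is the $q$-th visit to $i$ in this epoch, set $y_i\leftarrow(1-f(q))y_i+f(q)Y_t$.
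3. If $t=t_k$, then for each $a$ let $Q_k(\cdot,a)$ interpolate $\{(s_i,y_i):i<t_k,\ a_i=a\}$. Take $Q_k(\cdot,a)=0$ if this set is empty.

The sampled states are distinct with probability one (w.p.1), so Step 3 is well defined. The interpolation rule is any measurable function of the history.

## III. Convergence Analysis

Let $\mathscr F_t=\sigma(s_0,a_0,\omega_0,\ldots,s_t,a_t)$. The letters $C$ and $c$ denote positive deterministic constants that do not depend on time and may change from line to line.

**Assumptions:**

**H1.** Rewards are bounded and $R$ is Lipschitz in $s$. There are $K_p<\infty$ and $\beta\in(0,1)$ such that, for all $s,s',a,a'$,
$$\int|p(y|s,a)-p(y|s',a)|\,dy\le K_p|s-s'|,\qquad \int|p(y|s,a)-p(y|s',a')|\,dy\le2\beta .$$

**H2.** $p(y|s,a)\le\bar p<\infty$ for all $y,s,a$.

**H3.** Given any history, the learning policy chooses each action with probability at least $\vartheta>0$. Some deterministic stationary policy $\mu$ has an invariant law with $\mathsf P_\mu(B)\ge\delta\,\mathrm{Vol}(B)$ for all balls $B\subset S$, where $\delta>0$.

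**H4.** (i) $t_k/t_{k-1}\to1$ and $t_k-t_{k-1}=t_k^{\lambda+o(1)}$, with $0<\lambda\le1$.
(ii) $r_t=r_0(t+1)^{-\gamma}$, with $r_0>0$ and $0<\gamma<\lambda/d$.
(iii) $f(q)=q^{-\eta}$, with $1/2<\eta\le1$.

**H5.** Each $Q_k(\cdot,a)$ is a bounded function. For a fixed $\Lambda$, it is $\Lambda$-minimal whenever its sites have fill distance at most $h_0$.

H1 and H3 are Assumptions A1, A2, A5(iii), and A6 of [1]. They allow $\epsilon$-greedy exploration. H2 is additional. H4 restricts the parameters to power laws and includes the polynomial-radius configuration of the experiments in [1]. As in those experiments, $f(1)=1$. H5 replaces A3. It is a property of the interpolation rule, and we verified it above for kriging and splines.

Our main result concerns the error

$$e_k=\min_{c\in\mathbb R}\max_a\|Q_k(\cdot,a)-Q^*(\cdot,a)-c\|_2 .$$

**Theorem 1.** Suppose H1–H5 hold, and let $\kappa=\min\{\gamma,\ (\eta-\tfrac12)(\lambda-\gamma d)\}>0$.

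(i) $t_k^{\kappa'}e_k\to0$ in probability for every $\kappa'<\kappa$.

(ii) $t_k^{\kappa'}e_k\to0$ w.p.1 for every $\kappa'<\kappa-(1-\lambda)/2$.

(iii) If $\pi_k$ is greedy for $Q_k$, then $\sup_s\big(J^*-J^{\pi_k}(s)\big)$ and $\mathrm{sp}(TQ_k-Q^*)$ are both at most $2\bar p|A|e_k$.

In particular, the choice $t_k=k+\lceil e^{\sqrt k}\rceil$, $\gamma=1/(d+2)$, $\eta=1$ gives
$$e_k\le t_k^{-1/(d+2)+o(1)}\quad\text{w.p.1.}$$

This choice uses no model constants, and no algorithm has a better worst-case exponent. Indeed, with one action, $p\equiv1$, and Bernoulli rewards, $Q^*$ equals $R$ up to a constant. The problem is then Lipschitz regression, whose minimax $L^2$ rate is $t^{-1/(d+2)}$ [26]. Ignoring a constant does not help, because the mean of $R$ can be estimated at rate $t^{-1/2}$.

The next theorem shows that $L^2$ convergence cannot be strengthened to uniform convergence.

**Theorem 2.** Suppose H1–H3 and H4(i),(ii) hold. Let $f$ take values in $(0,1]$ and tend to zero, and let the interpolation rule be arbitrary. Suppose that for some $\sigma>0$,
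$$\mathsf P(|r(s,a,\omega)-x|\ge\sigma)\ge\sigma\quad\text{for all }s,a\text{ and }x\in\mathbb R. \tag{3}$$
Then w.p.1 the Lipschitz constants of the $Q_k$ are unbounded, and $\limsup_k\mathrm{sp}(Q_k-Q^*)\ge\sigma/2$.

Condition (3) holds whenever the reward variances are bounded away from zero. Theorem 2 does not contradict the theorem of [1]. It shows that the hypothesis A3 of that theorem cannot be met in this setting.

Finally, we state the interpolation result on its own. It includes independent sites with a density bounded above and below.

**Theorem 3.** Suppose H1–H3 hold, and let $u$ be a $\Lambda$-minimal interpolant of data $y_0,\ldots,y_t$ at $s_0,\ldots,s_t$.

(i) Fix $0<\alpha<\tau$. W.p.1, for all large $t$, simultaneously for all data and all $g$ in the Hölder space $C^\alpha(S)$,
$$\|u-g\|_2\le(\log t)^C\Big(t^{-\alpha/d}\|g\|_{C^\alpha}+\max_i|y_i-g(s_i)|\Big).$$

(ii) Let $d\ge3$, and let $u$ depend linearly on the data. If, given the sites, the $y_i$ are centered and uncorrelated with variances at most $\sigma^2$, then $\mathsf E\|u\|_2^2\le C\sigma^2$ for all $t\ge1$.

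The proofs use eight lemmas. Lemmas 1 and 2 are deterministic, Lemmas 3–5 describe the sampled states, and Lemmas 6–8 analyze one epoch.

Let $M=\lceil\nu\rceil$, let $X=\{x_i\}$ be a finite set of sites, and let $0<h\le1$. Write $\delta_{ij}$ for the distance from $x_i$ to its $j$-th nearest other site, with $\delta_{ij}=\infty$ if there is none. Define the *crowding factors* and a weighted norm by

$$\Theta_i=\prod_{j=1}^M\max\{1,h/\delta_{ij}\},\qquad |y|_h^2=h^d\sum_i\Theta_i^2y_i^2 .$$

A function inside $|\cdot|_h$ stands for its vector of values on $X$.

**Lemma 1.** There are smooth functions $\psi_i$ with $\psi_i(x_j)=\mathbb 1\{i=j\}$ such that, for every $y$, the function $\psi_y=\sum_iy_i\psi_i$ satisfies
$$\|\psi_y\|_{(h)}+h^\tau\|\psi_y\|_\tau\le C|y|_h .$$
Here $C$ depends only on $d$ and $\tau$.

*Proof:* Fix a smooth $\zeta$ with compact support in the open unit ball and $\zeta(0)=1$. Put $\varrho_i=\frac12\min\{h,\delta_{i,M+1}\}$ and
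$$\psi_i(x)=\zeta\Big(\frac{x-x_i}{\varrho_i}\Big)\prod_{j:\ 0<|x_j-x_i|<\varrho_i}\frac{\langle x-x_j,\ x_i-x_j\rangle}{|x_i-x_j|^2}.$$
Then $\psi_i(x_j)=\mathbb 1\{i=j\}$, and the product has at most $M$ factors. In the variable $(x-x_i)/\varrho_i$, each factor is affine, with coefficients bounded by $\varrho_i/|x_i-x_j|$. With $P_i=\prod_{j\le M}\max\{1,\varrho_i/\delta_{ij}\}\le\Theta_i$, scaling gives
$$\|\psi_i\|_\infty\le CP_i,\qquad\|\psi_i\|_2\le Ch^{d/2}P_i,\qquad\|\psi_i\|_\tau\le C\varrho_i^{-\nu}P_i .$$

We claim that $\varrho_i^{-\nu}P_i\le Ch^{-\nu}\Theta_i$. This is clear if $\varrho_i=h/2$. Otherwise $\delta_{ij}\le2\varrho_i<h$ for all $j\le M$. Since $M\ge\nu$,
$$P_i\le\prod_{j\le M}\frac{2\varrho_i}{\delta_{ij}}=\Theta_i\Big(\frac{2\varrho_i}h\Big)^M\le\Theta_i\Big(\frac{2\varrho_i}h\Big)^\nu .$$
This proves the claim, and so $h^\tau\|\psi_i\|_\tau\le Ch^{d/2}\Theta_i$.

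No point lies in more than $M+1$ of the open balls $B(x_i,\varrho_i)$. To see this, take the largest ball containing the point, say the $i$-th. The centers of the others are at distance less than $2\varrho_i\le\delta_{i,M+1}$ from $x_i$, so there are at most $M$ of them.

Hence at most $M+1$ terms of $\partial\psi_y(x)$ are nonzero, and at most $2M+2$ terms of $\partial\psi_y(x)-\partial\psi_y(x')$. The Cauchy–Schwarz inequality gives $\|\psi_y\|^2\le(2M+2)\sum_iy_i^2\|\psi_i\|^2$ in each of the three norms. The lemma follows. ∎

**Lemma 2.** Let $X$ have fill distance at most $h\le h_0$, and let $u$ be a $\Lambda$-minimal interpolant of $y$. For every $v\in W^\tau$,
$$\|u-v\|_{(h)}\le C\big(h^\tau[v]+|y-v|_h\big). \tag{4}$$
If $g$ is continuous and $|g(x)-g(x')|\le\Delta$ whenever $|x-x'|\le h$, then
$$\|u-g\|_{(h)}\le C\big(\Delta+\Delta|1|_h+|y-g|_h\big). \tag{5}$$

*Proof:* The function $w=v+\psi_{y-v}$ interpolates $y$. By minimality and Lemma 1,
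$$|u-w|_\tau\le(1+\Lambda)[w]\le C\big([v]+h^{-\tau}|y-v|_h\big).$$
Apply (2) to $u-w$ and Lemma 1 to $w-v$. This proves (4).

For (5), extend $g$ to $\mathbb R^d$ by composing it with the nearest-point projection onto $S$. Let $v$ be its convolution with a standard mollifier of radius $h$. Then $\|v-g\|_\infty\le\Delta$, and every derivative of $v$ of order $j\ge1$ is bounded by $C\Delta h^{-j}$. In particular $\mathrm{sp}(v)\le C\Delta/h$, and derivatives of order $\lfloor\tau\rfloor\ge1$ satisfy
$$|\partial v(x)-\partial v(x')|\le C\Delta h^{-\lfloor\tau\rfloor}\min\{1,|x-x'|/h\}.$$
These bounds give $[v]\le C\Delta h^{-\tau}$. Now apply (4). ∎

We turn to the sampled states.

**Lemma 3.** Suppose H1–H3 hold.

(a) Given $\mathscr F_t$, the states at any $m$ distinct later times have joint density at most $\bar p^{\,m}$.

(b) Let a Borel set $B\subset S$ and an action $a$ be determined by $\mathscr F_t$. Given $\mathscr F_t$, the probability that fewer than $c\ell\,\mathrm{Vol}(B)$ times $j\in(t,t+\ell]$ have $s_j\in B$ and $a_j=a$ is at most $Ce^{-c\ell\,\mathrm{Vol}(B)}$.

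*Proof:* Part (a) follows from H2 by conditioning successively, starting from the latest time.

For (b), the law $\mathsf P_\mu$ has density $\int p(y|x,\mu(x))\,\mathsf P_\mu(dx)$. By H3 and Lebesgue differentiation, this is at least $\delta$ almost everywhere. By H1, the $j$-step law under $\mu$ differs from $\mathsf P_\mu$ by at most $\beta^j$ on every set, from any initial state. By H2, the $(j+1)$-step density is therefore at least $\delta-\bar p\beta^j$.

Choose $m\ge2$ with $\bar p\beta^{m-2}\le\delta/2$. The learning policy takes any prescribed action with probability at least $\vartheta$, so
$$\mathsf P(s_{t+m}\in B,\ a_{t+m}=a\mid\mathscr F_t)\ge\vartheta^m\tfrac\delta2\mathrm{Vol}(B).$$
Considering every $m$-th time shows that the count dominates a binomial variable with $\lfloor\ell/m\rfloor$ trials and this success probability. Chernoff's bound proves (b). ∎

For a time $t$, let $n$ be the least power of two exceeding $t$, and put
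$$L=\log n,\qquad h=(L^2/n)^{1/d},\qquad \phi(x)=\frac{h^2}{|x|^2}\,\mathbb 1\{n^{-2}\le|x|<h\}.$$
Because $d\ge2$,
$$\int\phi\le Ch^dL=CL^3/n. \tag{6}$$
For a set $I$ of times, define
$$\Psi_I(x)=\sum_{J\subset I,\ |J|\le M}\ \prod_{j\in J}\phi(s_j-x),$$
where the empty product is one. Note that $\phi(0)=0$ and $\Psi_{I\cup I'}\le\Psi_I\Psi_{I'}$.

**Lemma 4.** Suppose H1–H3 hold. W.p.1, the following hold for all large $t$.

(a) For each $a$, the set $\{s_j:j<n/4,\ a_j=a\}$ has fill distance at most $h$.

(b) The states $s_0,\ldots,s_t$ are at least $n^{-2}$ apart.

(c) $n^{-1}\sum_{i\le t}\Psi_{[0,t]}(s_i)+\int_S\Psi_{[0,t]}\le L^{3M+2}$.

When (b) and (c) hold, every subset of these states, taken as the set of sites, satisfies
$$\Theta_i^2\le\Psi_{[0,t]}(s_i),\qquad|1|_h^2\le L^{3M+4}. \tag{7}$$

*Proof:* For each power of two $n$, the statements for $t=n-1$ imply those for all $t$ with the same $n$. It suffices to show that their failure probabilities are summable over these $n$.

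For (a), partition $S$ into at most $Cn$ cubes of diameter at most $h$ and volume at least $cL^2/n$. Lemma 3(b) bounds the failure probability by $Cne^{-cL^2}$. For (b), H2 gives the bound $Cn^{2-2d}$.

For (c), fix $i$ and a set $J$ of $m$ other times. Condition on the history up to the earliest time in $J\cup\{i\}$ and use Lemma 3(a). Integrate first over the remaining $s_j$ with $j\in J$, and then over $s_i$ if it is not the earliest. This gives
$$\mathsf E\prod_{j\in J}\phi(s_j-s_i)\le\Big(\bar p\int\phi\Big)^m .$$
There are at most $n^m$ such sets, so (6) yields $\mathsf E\Psi_{[0,t]}(s_i)\le CL^{3M}$. The same computation, with $x$ integrated in place of $s_i$, gives $\mathsf E\int_S\Psi_{[0,t]}\le CL^{3M}$. By Markov's inequality, (c) fails with probability at most $CL^{-2}$, which is summable over powers of two.

Under (b), $\Theta_i^2$ is one of the terms of $\Psi_{[0,t]}(s_i)$. Together with (c), this gives (7). ∎

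In the analysis of epoch $k$, the quantities $n,L,h,\phi$ are those of $t=t_k$. Put
$$b=t_{k-1}+1,\qquad\rho=r_{t_k},\qquad\ell=t_k-b,\qquad\ell_i=t_k-\max\{i,b\},$$
and let $N_i$ be the number of visits to $i$ in the epoch. By H4(i),(ii), for large $k$ all radii in the epoch lie in $[\rho,2\rho]$, and
$$h<\rho,\qquad\int\phi\le\rho^d,\qquad\ell\rho^d=t_k^{\lambda-\gamma d+o(1)}\ge L^2. \tag{8}$$

**Lemma 5.** Suppose H1–H3 and H4(i),(ii) hold. W.p.1, for all large $k$, every $i<t_k$ with $\ell_i\rho^d\ge L^2$ has $N_i\ge c\ell_i\rho^d$. In particular, $N_i\ge1$ for $i\le b$, and for all $i<t_k$,
$$\max\{N_i,1\}\ge c(1+\ell_i\rho^d)/L^2. \tag{9}$$

*Proof:* Apply Lemma 3(b) at time $\max\{i,b\}$ to the action $a_i$ and the set $B(s_i,\rho)\cap S$, whose volume is at least $c\rho^d$. The probability of failure for some $i$ is at most $Cne^{-cL^2}$, which is summable in $k$. ∎

We now separate the Bellman update from the error made in fitting it. Define
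$$U_k=TQ_{k-1}-V_{k-1}(s^\circ),\qquad z_k=\mathrm{sp}(U_k-Q^*),$$
$$\varepsilon_k=\max_a\Big(\|(Q_k-U_k)(\cdot,a)\|_2+t_k^{-1/2}\|(Q_k-U_k)(\cdot,a)\|_\infty\Big).$$
The second term of $\varepsilon_k$ allows tall spikes while keeping track of their height. For $k\ge2$, the following are $\mathscr F_b$-measurable:
$$D=1+z_{k-1}+\varepsilon_{k-1},\qquad W=V_{k-1}-\max_aU_{k-1}(\cdot,a),\qquad F=D^2+W^2 .$$
For $j$ in epoch $k$, the noise $\xi_j=Y_j-U_k(s_j,a_j)$ is $\mathscr F_{j+1}$-measurable and has $\mathsf E[\xi_j|\mathscr F_j]=0$.

**Lemma 6.** Suppose H1–H5 hold. There is $C_1\ge1$ such that
$$z_k\le\beta z_{k-1}+C_1\varepsilon_{k-1}. \tag{10}$$
Whenever $|s-s'|\le2\rho$,
$$|U_k(s,a)-U_k(s',a)|\le\Delta_k:=C\big((1+z_{k-1})\rho+\varepsilon_{k-1}\rho^{1/2}\big). \tag{11}$$
Moreover,
$$\int_SF\le CD^2,\qquad\|F\|_\infty\le CnD^2,\qquad\xi_j^2+\mathsf E[\xi_j^2|\mathscr F_j]\le CF(s_{j+1}). \tag{12}$$

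*Proof:* Since $|W|\le\max_a|Q_{k-1}-U_{k-1}|(\cdot,a)$, we have $\|W\|_2\le|A|\varepsilon_{k-1}$ and $\|W\|_\infty\le\sqrt n\,\varepsilon_{k-1}$. These give the first two bounds in (12).

The function $\bar V=V_{k-1}-W$ satisfies $\mathrm{sp}(\bar V-V^*)\le z_{k-1}$. By (1), up to a constant,
$$(U_k-Q^*)(s,a)=\int(\bar V-V^*)(y)\,p(y|s,a)\,dy+\int W(y)\,p(y|s,a)\,dy .$$
By H1 the first integral has span at most $\beta z_{k-1}$. By H2 the second is bounded in absolute value by $\bar p\|W\|_2$. This proves (10).

For (11), $R$ and $\bar V$ contribute at most $C(1+z_{k-1})|s-s'|$, by H1. The contribution of $W$ is bounded by the Cauchy–Schwarz inequality and
$$\|p(\cdot|s,a)-p(\cdot|s',a)\|_2^2\le\bar pK_p|s-s'|.$$

Finally, $|\xi_j|\le CD+|W(s_{j+1})|$. Hence $\xi_j^2\le CF(s_{j+1})$, and $\mathsf E[\xi_j^2|\mathscr F_j]\le C\bar p\int F\le CD^2\le CF(s_{j+1})$. ∎

The noise and the crowding factors are dependent, because the state $s_{j+1}$ that enters $\xi_j$ is itself a site. We handle this by bounding the squared error at each site, pathwise, by a sum of nonnegative terms:
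$$Z_i=\sum_{j=\max\{i,b\}}^{t_k}\mathbb 1\{|s_j-s_i|<2\rho\}\,F(s_{j+1}).$$

**Lemma 7.** Suppose H1–H5 hold. There are events $G_k\in\mathscr F_{t_k+1}$, occurring for all large $k$ w.p.1, with the following properties. On $G_k$, Lemma 4(a)–(c) hold at $t=t_k$, and the values interpolated at time $t_k$ satisfy
$$|y_i-U_k(s_i,a_i)|^2\le2\Delta_k^2+L^C(1+\ell_i\rho^d)^{-2\eta}Z_i\qquad(i<t_k). \tag{13}$$

*Proof:* Because $f(1)=1$, the stored value after $N\ge1$ visits is a convex combination of the targets of those visits. The $q$-th has weight
$$w_{N,q}=q^{-\eta}\prod_{m=q+1}^N(1-m^{-\eta}).$$
We have $w_{N,q+1}/w_{N,q}=q^\eta/((q+1)^\eta-1)\ge1$, so every weight is at most $N^{-\eta}$.

Fix $i<t_k$ and $1\le N\le n$. Set $v_j=w_{N,q}$ if $j$ is the $q$-th visit to $i$ in the epoch and $q\le N$. Set $v_j=0$ otherwise. Then $v_j$ is $\mathscr F_j$-measurable. Let
$$\mathcal M=\sum_jv_j\xi_j,\qquad\Sigma=\sum_jv_j^2\big(\xi_j^2+\mathsf E[\xi_j^2|\mathscr F_j]\big).$$

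We use the self-normalization argument of [27], [28]. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give $\mathsf E[e^{\theta\mathcal M-\theta^2\Sigma/2}|\mathscr F_b]\le1$ for every real $\theta$. Integrating $\theta$ against the centered normal law of variance $(n/D)^2$ gives
$$\mathsf E\Big[\frac{D/n}{\sqrt{\Sigma+D^2/n^2}}\exp\Big(\frac{\mathcal M^2}{2(\Sigma+D^2/n^2)}\Big)\Bigm|\mathscr F_b\Big]\le1 .$$
By (12), $\Sigma\le CnD^2$. Therefore
$$\mathcal M^2\le L^2(\Sigma+D^2/n^2) \tag{14}$$
except with probability at most $Cn^{3/2}e^{-L^2/2}$. This bound remains summable in $k$ after multiplication by the number of pairs $(i,N)$.

Let $G_k$ be the event that (14) holds for all these pairs, that Lemma 4(a)–(c) hold at $t_k$, and that the conclusion of Lemma 5 holds for epoch $k$. By the Borel–Cantelli lemma, $G_k$ occurs for all large $k$ w.p.1.

Work on $G_k$. If $N_i\ge1$, take $N=N_i$. By (11), $y_i-U_k(s_i,a_i)$ is within $\Delta_k$ of $\mathcal M$. By (12), $\Sigma\le CN_i^{-2\eta}Z_i$. Also $D^2/n^2\le N_i^{-2\eta}Z_i$, since $Z_i\ge D^2$. Thus $\mathcal M^2\le CL^2N_i^{-2\eta}Z_i$.

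If $N_i=0$, then $i>b$ and $y_i=Y_i$, so the squared error is $\xi_i^2\le CZ_i$. In both cases (9) gives (13). ∎

**Lemma 8.** Suppose H1–H5 hold. For all large $k$,
$$\mathsf E[\varepsilon_k^2\,\mathbb 1_{G_k}\mid\mathscr F_b]\le L^C\big(\Delta_k^2+D^2(\ell\rho^d)^{1-2\eta}\big).$$

*Proof:* Apply (5) for each action with $g=U_k(\cdot,a)$, noting that $t_k^{-1/2}\le h^{d/2}$. By (7), (11), and (13), on $G_k$,
$$\varepsilon_k^2\le L^C\Delta_k^2+\frac{L^C}n\sum_{i<t_k}(1+\ell_i\rho^d)^{-2\eta}\,\Psi_{[0,t_k]}(s_i)\,Z_i. \tag{15}$$
Put $\bar\Psi_i=\Psi_{[0,b]}(s_i)$ for $i\le b$, and $\bar\Psi_i=\int_S\Psi_{[0,b]}$ for $i>b$. We claim that
$$\mathsf E[\Psi_{[0,t_k]}(s_i)Z_i\mid\mathscr F_b]\le L^CD^2(1+\ell_i\rho^d)\,\bar\Psi_i. \tag{16}$$

Use $\Psi_{[0,t_k]}\le\Psi_{[0,b]}\Psi_{(b,t_k]}$ and expand. The resulting terms are
$$\Psi_{[0,b]}(s_i)\prod_{l\in J}\phi(s_l-s_i)\cdot\mathbb 1\{|s_j-s_i|<2\rho\}\,F(s_{j+1}),$$
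with $\max\{i,b\}\le j\le t_k$, $J\subset(b,t_k]\setminus\{i\}$, and $|J|\le M$. Each term is nonnegative and involves at most $M+3$ states later than $b$. By Lemma 3(a), we may integrate these states against Lebesgue measure, in any order, at the cost of a factor $\bar p^{\,M+3}$. Fix $j$ and $s_i$, and sum over $J$.

- The states indexed by $J\setminus\{j,j+1\}$ contribute at most $\sum_{m\le M}(n\int\phi)^m\le CL^{3M}$.
- The time $j+1$ exceeds both $i$ and $b$, and may or may not belong to $J$. By (6) and (12), its state contributes at most $\int F+\|F\|_\infty\int\phi\le CL^3D^2$.
- If $j>\max\{i,b\}$, the state $s_j$ contributes at most $C\rho^d+\int\phi\le C\rho^d$, by (8). There are $\ell_i$ such $j$. For $j=\max\{i,b\}$ we have $j\notin J$, and we bound the indicator by one.

If $i>b$, we finally integrate over $s_i$. This proves (16).

The event $G_k$ is contained in the $\mathscr F_b$-measurable event
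$$n^{-1}\sum_{i\le b}\Psi_{[0,b]}(s_i)+\int_S\Psi_{[0,b]}\le L^{3M+2}.$$
On that event, (16) bounds the conditional mean of the last term of (15) by
$$L^CD^2\Big((\ell\rho^d)^{1-2\eta}+\frac1n\sum_{m=1}^{\ell}(1+m\rho^d)^{1-2\eta}\Big).$$
Since $\eta\le1$, the sum is at most
$$(1+\ell\rho^d)^{2-2\eta}\sum_{m=1}^\ell\frac1{m\rho^d}\le CL\,\ell\,(\ell\rho^d)^{1-2\eta}.$$
As $\ell\le n$, the lemma follows. ∎

We can now prove the three theorems.

*Proof of Theorem 1:* Fix a large $k_0$ and a number $K$, and let
$$\Omega_k=\{z_{k_0}+\varepsilon_{k_0}\le K\}\cap G_{k_0+1}\cap\cdots\cap G_k .$$
By Lemma 7, choosing first $k_0$ and then $K$ makes $\mathsf P(\bigcap_k\Omega_k)$ arbitrarily close to one. Let $\bar z_k$ and $\bar\varepsilon_k$ be the root mean squares of $z_k\mathbb 1_{\Omega_k}$ and $\varepsilon_k\mathbb 1_{\Omega_k}$. Since $\Omega_{k-1}\in\mathscr F_b$, Lemmas 6 and 8 and (8) give
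$$\bar z_k\le\beta\bar z_{k-1}+C_1\bar\varepsilon_{k-1},\qquad\bar\varepsilon_k\le t_k^{-\kappa+o(1)}(1+\bar z_{k-1})+o(1)\,\bar\varepsilon_{k-1}.$$
Thus $E_k=\bar z_k+(2C_1/\beta)\bar\varepsilon_k$ satisfies
$$E_k\le(\beta+o(1))E_{k-1}+t_k^{-\kappa+o(1)}.$$
Multiply by $t_k^{\kappa-\epsilon}$ for any $\epsilon>0$ and use $t_k/t_{k-1}\to1$. It follows that $t_k^{\kappa-\epsilon}E_k\to0$. Since $e_k\le z_k+\varepsilon_k$,
$$\mathsf E\big[(t_k^{\kappa'}e_k)^2\,\mathbb 1_{\Omega_k}\big]\le t_k^{-2(\kappa-\kappa')+o(1)}. \tag{17}$$
This proves (i).

By H4(i), for every $\theta>1-\lambda$,
$$\sum_kt_k^{-\theta}=\sum_k(t_k-t_{k-1})\,t_k^{-\theta-\lambda+o(1)}<\infty .$$
So (17) is summable when $2(\kappa-\kappa')>1-\lambda$. Then $t_k^{\kappa'}e_k\to0$ almost surely on $\bigcap_k\Omega_k$, which proves (ii).

For (iii), let $c_k$ attain the minimum defining $e_k$, and put $g=\max_a|Q_k(\cdot,a)-Q^*(\cdot,a)-c_k|$. Then $\int g\le|A|e_k$ and $|V_k-V^*-c_k|\le g$. H2 now gives the bound on $\mathrm{sp}(TQ_k-Q^*)$.

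Greediness gives $V^*(s)-Q^*(s,\pi_k(s))\le2g(s)$. By (1),
$$J^*-R(s,\pi_k(s))\le\int V^*(y)\,p(y|s,\pi_k(s))\,dy-V^*(s)+2g(s).$$
Take expectations and average along a trajectory of the fixed policy $\pi_k$. The $V^*$ terms telescope, and every state after the first has density at most $\bar p$. Hence $J^*-J^{\pi_k}(s)\le2\bar p\int g$. ∎

*Proof of Theorem 2:* Lemmas 4 and 5 do not depend on $f$ or on the interpolation rule. Let $l=t_k-1$, the last time whose pair is interpolated in epoch $k$. Among the times $i<n/4$ with $a_i=a_l$, choose the one whose state is closest to $s_l$.

Let $H_k\in\mathscr F_l$ be the event that such an $i$ exists, that $|s_i-s_l|\le h$, and that the learning rate $\theta$ applied to $y_i$ at time $l$ is at most $1/2$. If $|s_i-s_l|\le h<\rho$, then $l$ is a visit to $i$ of rank at least $N_i-1$. Lemma 5 gives $N_i\ge c\ell\rho^d\to\infty$. With Lemma 4(a), this shows that $H_k$ occurs for all large $k$ w.p.1.

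On $H_k$, let $x$ be the value of $y_i$ just before time $l$. It is $\mathscr F_l$-measurable. After the update at time $l$,
$$y_l-y_i=(1-\theta)(Y_l-x).$$
Given $\mathscr F_l$, we have $|s_{l+1}-s_l|\ge2\rho$ with probability at least $1-C\rho^d\ge1/2$. In that case neither value changes at time $t_k$. Given $\mathscr F_l$ and $s_{l+1}$, condition (3) gives $|Y_l-x|\ge\sigma$ with probability at least $\sigma$.

On $H_k$, both events therefore occur with conditional probability at least $\sigma/2$. By Lévy's conditional Borel–Cantelli lemma, w.p.1 there are infinitely many $k$ with
$$|Q_k(s_l,a_l)-Q_k(s_i,a_l)|\ge\sigma/2,\qquad|s_l-s_i|\le h .$$
Since $h\to0$ and $Q^*$ is Lipschitz, both assertions follow. ∎

*Proof of Theorem 3:* (i) Extend $g$ to $\mathbb R^d$ and mollify at scale $h$, using a kernel with enough vanishing moments. This standard construction gives $v$ with
$$\|g-v\|_\infty\le Ch^\alpha\|g\|_{C^\alpha},\qquad\|v\|_\tau\le Ch^{\alpha-\tau}\|g\|_{C^\alpha}.$$
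The claim follows from (4), Lemma 4(a), and (7).

(ii) Here we redefine $h=2^{-j_*}$, with $j_*$ the integer for which $t^{-1/d}/2<h\le t^{-1/d}$. Since $d\ge3$, the function $(h/|x|)^{5/2}\mathbb 1\{0<|x|<h\}$ has integral at most $C/t$. Using it in place of $\phi$ in the proof of Lemma 4(c) gives
$$\mathsf E\,\Theta_i^{5/2}\le C. \tag{18}$$

Write $u=\sum_iy_i\chi_i$. It suffices to prove $\mathsf E\sum_i\|\chi_i\|_2^2\le C$. Lemma 1 and (18) give $\mathsf E\sum_i\|\psi_i\|_2^2\le C$, so we may replace $\chi_i$ by $w_i=\chi_i-\psi_i$. For every vector $y$, the function $w_y=\sum_iy_iw_i$ vanishes at the sites. By minimality and Lemma 1, $[w_y]\le Ch^{-\tau}|y|_h$.

For $0\le j<j_*$, call a dyadic cube of side $2^jh$ *filled* if its sites have fill distance at most $h_02^jh$ within it. Call $S$ itself filled, at level $j_*$. Let $S_j$ be the set of points whose smallest filled cube has level $j$. A cube is filled once each of a fixed number of congruent subcubes contains a site. Lemma 3(b), applied at level $j-1$, therefore gives
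$$\mathsf E\,\mathrm{Vol}(S_j)\le C\exp(-c2^{jd}). \tag{19}$$

Rescale (2) to the filled cubes of level $j$, and sum the squared seminorms over these disjoint cubes. This yields
$$\int_{S_j}w_y^2\le C2^{2j\tau}|y|_h^2,\qquad\sup_{S_j}w_y^2\le C2^{2j\nu}\sum_i\Theta_i^2y_i^2 .$$
For $j=j_*$ the same bounds follow from Sobolev embedding, since a function that vanishes somewhere satisfies $\|w\|_\infty\le C[w]$.

Take $y$ to be a coordinate vector in the first bound, and optimize over $y$ at each point in the second. We obtain
$$\int_{S_j}w_i^2\le C2^{2j\tau}h^d\Theta_i^2,\qquad\sum_i\frac{w_i(x)^2}{\Theta_i^2}\le C2^{2j\nu}\quad(x\in S_j).$$
Use the first estimate for indices with $\Theta_i>2^{(4\tau+2)j}$ and the second for the rest. Then
$$\sum_i\int_{S_j}w_i^2\le C2^{-j}h^d\sum_i\Theta_i^{5/2}+C2^{(8\tau+4+2\nu)j}\,\mathrm{Vol}(S_j).$$
By (18) and (19), the expectations have a sum over $j$ that is bounded independently of $t$. ∎

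This proof uses only $[u]\le\Lambda\inf\|w\|_\tau$, with the infimum over interpolants. Theorem 3 therefore also covers zero-mean kriging, that is, ridgeless kernel regression.

## IV. Illustrative Examples

*Machine replacement.* The benchmark of [1] has four independent machines with states in $[0,5]$, which we may rescale to $[0,1]$. We read its truncation rule as redrawing until the state is in range. A replaced machine then has next-state density $q(y)=\varphi e^{-\varphi y}/(1-e^{-5\varphi})$, where $\varphi>0$ is its parameter. A machine kept in state $s$ has density
$$\varphi e^{-\varphi(y-s)}\mathbb 1\{y\ge s\}+e^{-\varphi(5-s)}q(y).$$
These densities are bounded above and away from zero, and they are Lipschitz in $s$ in the $L^1$ norm. Their products inherit both properties, and the rewards are affine. Hence H1–H3 hold under $\epsilon$-greedy exploration.

The polynomial-radius configuration in [1] has $d=4$, $\lambda=2/3$, $\gamma=0.083$, and $\eta=0.501$. It satisfies H4. With exact Matérn kriging in place of the stochastic kriging used in those experiments, Theorem 1 gives convergence in probability. With the tuning stated in Theorem 1, both $e_k$ and the loss of the greedy policy are at most $t_k^{-1/6+o(1)}$ w.p.1.

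*Dimension one.* Theorem 3(i) is false for $d=1$. Consider the natural cubic spline $u$ at $t$ independent uniform sites. With probability bounded away from zero, the smallest gap is at most $t^{-2}$ and both adjacent gaps are at least $1/t$. Assign the value one to one end of the smallest gap, and zero to all other sites.

On each adjacent gap $u$ is a cubic polynomial. At both ends of the smallest gap we therefore have $|u'|\le Ct^{3/2}\|u\|_2$ and $|u''|\le Ct^{5/2}\|u\|_2$. Since $u''$ is linear across that gap, $|u'|\le Ct^{3/2}\|u\|_2$ throughout it. But $u$ changes by one there, so $\|u\|_2\ge c\sqrt t$. A similar effect for univariate ReLU networks appears in [29].

## V. Conclusion

Relative Q-learning with exact kriging or spline interpolation is stable in every dimension $d\ge2$ when the transition densities are bounded. Under noisy rewards its approximators are never uniformly Lipschitz and do not converge uniformly. They do converge in $L^2$, which suffices for asymptotically optimal control, and suitable tuning attains the minimax exponent. The reason is that the spikes caused by close sites carry limited $L^2$ mass, which shrinking-ball averaging then damps.

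Two questions remain open. For short epochs we obtain convergence only in probability. For $d=1$ the interpolation bound fails, and we do not know whether the algorithm converges with smooth kernels.
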